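# Cautious Calibration with Isotonic Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cautious calibration asks for probability estimates that stay below the true calibrated probabilities. A tempting way to obtain them is to run isotonic calibration and give each bin its Clopper–Pearson lower bound. However, the bins are selected with the same labels that are then counted, so the guarantee for a fixed window does not apply. We determine how much cautiousness isotonic bins can support. At nominal error level $\alpha$, the worst-case expected violation rate of this method is $(1+o(1))/\log(1/\alpha)$ as $\alpha\to0$. Selection is not the cause: if each bin is judged at its rightmost element and weighted by its length, the rate is $O(\alpha)$. We then prove that a Chernoff bound survives the selection, provided the sample size is the depth of a position inside its bin and a small explicit correction is made. This gives a cautious calibration method with no window size, no data splitting and no union bound. Its worst-case pointwise error probability is exactly $\alpha$.

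## 1 Introduction

Post hoc calibration turns the scores of a classifier into probabilities that can be used for decisions. When some mistakes are much more expensive than others, the direction of the estimation error matters. Allikivi, Järve and Kull [2] therefore introduced *cautious calibration*, in which every estimate should be a lower bound on the true probability. Their HTLB method inverts a test on a window of preceding labels. The user must choose the window size, and they leave adaptive sizes for future work.

Isotonic calibration [18] already produces windows adapted to the data, namely its bins. The most cautious competitor of HTLB in [2], called *isobins+CP*, gives every element of a bin the Clopper–Pearson bound of that bin. At a nominal level of 1%, about 2% of its unprocessed bounds were wrong in their experiments. The explanation offered in [2] is that such a bound is valid for the rightmost element of the bin but not for the others. The theorem behind this explanation concerns windows fixed before the labels are seen. Isotonic bins are not fixed in this way, which leaves a question:

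> *What can be certified from an isotonic bin, using the same labels that selected it?*

We give three answers, each uniform over all sample sizes and all monotonic calibration maps.

- **For the whole bin, very little.** The worst-case violation rate of isobins+CP is $(1+o(1))/\log(1/\alpha)$ (Theorem 3).
- **For the rightmost element, the nominal level up to a constant factor.** This holds when bins are weighted by their length, and it fails for the last bin taken alone (Theorem 4).
- **For every element, the exact nominal level, after changing the sample size.** The length of the bin must be replaced by the distance from its left edge (Theorems 1 and 2).

We begin with an example in which isobins+CP fails, and then review related work. After that we present the corrected bound and use the inequality behind it to analyse the original method. All proofs are in Supplementary B.

## 2 Example Scenario: A Saturating Classifier

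Suppose that a classifier is never wrong on its $m$ highest scores, and that the $N$ scores below them have true probability $p=\alpha^{1/m}$. The last isotonic bin is the final run of ones. It contains the top $m$ positions and a random number $R$ of lower ones.

The Clopper–Pearson bound of this bin is $\alpha^{1/(m+R)}$, which exceeds $p$ whenever $R\ge1$. All $R$ lower positions therefore receive an incorrect bound. Since $\mathbb E R=\sum_{i=1}^Np^i$, taking $N=\lfloor xm\rfloor$ and $m\to\infty$ gives

$$\frac{\mathbb ER}{m+N}\longrightarrow\frac{1-\alpha^x}{(1+x)\log(1/\alpha)}.\tag{1}$$

For $\alpha=0.01$, $m=1000$ and $N=500$, this bin alone produces an expected violation rate of about 13%. Neither of the post-processing steps in [2], as configured there, changes its bound. Raising the confidence level helps very slowly: with $x=0.05$, the limit in (1) is still above 1% at $\alpha=10^{-40}$.

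Theorem 3 shows that this example is asymptotically the worst one.

## 3 Related work

We are not aware of an earlier worst-case analysis of Clopper–Pearson bounds on isotonic bins. The following approaches are the closest.

**Intervals on bins [2, 10, 11, 12].** Nyberg and Klami use credible intervals on isotonic bins, and Park et al. use Clopper–Pearson intervals on histogram bins. The isobins+CP method combines the two. Gupta and Ramdas prove guarantees for histogram binning without data splitting, but their bins depend on the scores and not on the labels.

**Simultaneous bands [8, 9, 17].** These cover the whole map at once, which is a stronger guarantee than ours, and they pay for it with a multiplicity correction. The band of Yang and Barber is the nearest precedent for the form of our bound. In the binary version given in [8], it includes the isotonic estimate minus $\sqrt{\log((n^2+n)/\alpha)/(2j)}$, where $j$ is the distance from the left edge of the bin. We show that the pointwise guarantee of [2] needs no factor $n^2+n$, and no other dependence on $n$.

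**Pointwise intervals [4, 6, 7].** Deng, Han and Zhang normalize the isotonic error by the full length of the bin and obtain a pivotal limit under local smoothness assumptions. The likelihood ratio intervals of Banerjee and Wellner are also asymptotic. For Gaussian noise, Cai, Low and Xia construct adaptive finite-sample intervals by selecting among local averages. Adaptation without a logarithmic loss is therefore not new in itself. Our contribution is a finite-sample inequality, with the best possible level, for the bin that isotonic calibration has already chosen.

**The distribution of the bins [1, 14, 15, 16].** When the true map is constant, the bins are described by the classical theory of convex minorants of random walks. That theory relies on exchangeability, which an increasing map destroys. Rossellini et al. study the number of bins and the expected calibration error of binary isotonic regression, rather than one-sided coverage.

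**Proof tools [3, 13].** Likelihood ratio martingales with a predictable plug-in estimate go back to Wald and to Robbins and Siegmund. Our plug-in is a running maximum, which makes the construction reminiscent of Azéma–Yor martingales. We also use the classical cycle lemma and the Cramér–Lundberg exponent.

## 4 Cautious Calibration with Isotonic Bins

### 4.1 Notation

We condition on the scores, which we assume to be distinct and sorted. The labels $y_i\sim Bernoulli(c_i)$ are independent, and $c_1\le\dots\le c_n$. For a confidence level $q$ we put $\alpha=1-q$ and $\lambda=\log(1/\alpha)$. The mean of $y_a,\dots,y_b$ is written $\bar y_{a:b}$. Each position $k$ has the following quantities:

- The isotonic estimate $\hat c_k=\max_{a\le k}\min_{b\ge k}\bar y_{a:b}$.
- Its **bin** $[a_k,b_k]$, the maximal interval around $k$ on which $\hat c$ is constant.
- The bin length $\ell_k=b_k-a_k+1$ and the **depth** $j_k=k-a_k+1$.

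We write
$$D(v,p)=v\log\frac vp+(1-v)\log\frac{1-v}{1-p},\qquad D_+(v,p)=D(v,p)\,\mathbb 1\{v>p\}.$$
The letter $C$ denotes a universal constant that may change between occurrences.

**Definition 1.** Let $T(\ell,s,p)=\Pr[Binomial(\ell,p)\ge s]$. The **isobins+CP bound** $u_k$ is the solution of $T(\ell_k,\ell_k\hat c_k,u_k)=\alpha$, with $u_k=0$ if $\hat c_k=0$.

**Definition 2.** The **violation rate** of a random vector $\mathbf w$ of lower bounds is
$$\mathrm{Viol}(\mathbf w)=\frac1n\sum_{k=1}^n\Pr[w_k>c_k].$$

This is the expectation of the violation percentage measured in [2].

### 4.2 Motivation

The labels to the right of $k$ may all be ones regardless of $c_k$, so they are no evidence that $c_k$ is large. This suggests treating $\hat c_k$ as a mean of $j_k$ observations instead of $\ell_k$.

The difficulty is that $a_k$ is found by maximizing over all starting points. If a Chernoff test is applied to every window ending at $k$, the law of the iterated logarithm shows that some window will eventually reject a true hypothesis. Isotonic calibration avoids this because it maximizes an estimate and not a significance level. When the labels are revealed from right to left, the estimate at $k$ can only increase. We show that betting on its current value is almost as profitable as knowing its final value in advance.

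### 4.3 Lower Bound Calculation

**A Chernoff bound for the selected bin.** The following inequality is our main tool. Different choices of the parameter $p$ will serve different purposes.

**Theorem 1.** *Let $0<c_1\le\dots\le c_n<1$. For every position $k$, every $p\in(0,1]$ and every real $t$,*
$$\Pr\Big[\hat c_k\ge p\ \text{ and }\ \sum_{i=a_k}^kD_+(\hat c_k,c_i)+\sum_{i>k}D_+(p,c_i)\ge t+\log\frac{\hat c_k}{p}\Big]\le e^{-t}.$$

For $p=c_k$, the first sum is at least $j_kD(\hat c_k,c_k)$. The whole price of selecting the window is then the term $\log(\hat c_k/c_k)$. In the region $c_k\ge0.9$ studied in [2], this term is below $0.11$, while $\lambda\approx4.6$ at $q=0.99$.

**Lower bounds and probabilistic guarantees.** Inverting the inequality gives our method.

**Definition 3.** For $0<p\le\hat c_k$, let $G_k(p)=j_kD(\hat c_k,p)-\log(\hat c_k/p)$. The **depth bound** and its **monotonic version** are
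$$\underline c_k=\sup\{p\in(0,\hat c_k]:G_k(p)\ge\lambda\},\qquad \underline c_k^{\max}=\max_{i\le k}\underline c_i,$$
where $\sup\emptyset=0$.

*Remark.* The depth bound drops to zero at the start of every bin, and the running maximum fills these gaps. This step raises the bounds, unlike the post-processing in [2], so it needs its own guarantee.

**Theorem 2.** *For every $n$, every monotonic $\mathbf c$ and every $\alpha\in(0,1)$:*

*(a) $\Pr[\underline c_k>c_k]\le\alpha$ for each $k$. The supremum of this probability over $n$, $k$ and $\mathbf c$ equals $\alpha$.*

*(b) $\mathrm{Viol}(\underline{\mathbf c}^{\max})\le(1+e)\alpha$.*

As an illustration, take $q=0.99$ and a position at depth 1000 in a bin with mean $0.998$. The depth bound is about $0.990$. A window of 1000 labels with the same mean, fixed in advance, would have a Clopper–Pearson bound of about $0.992$. In a bin containing only ones, the depth bound is $\alpha^{1/(j_k-1)}$ for $j_k\ge2$, so the selection costs exactly one observation.

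### 4.4 Practical Calculation of Lower Bounds

The method needs one run of the pool-adjacent-violators algorithm and one scalar equation per position (Supplementary A). To give the monotonic version a violation rate of at most $\alpha$, it is enough to add $\log(1+e)<1.32$ to $\lambda$.

The bounds also adapt to the shape of the true map.

**Proposition 1.** *If the monotonic vector $\mathbf c$ takes $K$ distinct values, then*
$$\frac1n\sum_{k=1}^n\mathbb E(c_k-\underline c_k)_+\le C\sqrt{\lambda+1}\,\min\Big\{n^{-1/3},\sqrt{K/n}\Big\}.$$
*The same holds for $\underline{\mathbf c}^{\max}$.*

## 5 Worst-case results for isobins+CP

**Measuring cautiousness over whole bins.** Theorem 1 limits how far a bin can extend into positions whose true probabilities lie well below its mean. This gives an upper bound matching (1), including the constant.

**Theorem 3.** *As $\alpha\to0$,*
$$\sup_{n,\,\mathbf c}\ \mathrm{Viol}(\mathbf u)=\frac{1+o(1)}{\log(1/\alpha)}.$$

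To guarantee a small violation rate $\delta$, isobins+CP must therefore be run at level $\exp(-(1+o(1))/\delta)$.

**Measuring cautiousness at the rightmost element.** Comparing the bound with the largest true probability in its bin isolates the effect of selection. For bins fixed in advance, this comparison would fail with probability at most $\alpha$.

Let $\Phi$ be the standard normal distribution function and put $\mu=\frac12\Phi^{-1}(1-\alpha)^2$. Note that $\mu/\lambda\to1$ as $\alpha\to0$.

**Theorem 4.** *(a) For every $\alpha\in(0,1)$,*
$$\alpha\le\sup_{n,\,\mathbf c}\ \frac1n\sum_{k=1}^n\Pr[u_k>c_{b_k}]\le C\alpha.$$

*(b) If $\alpha\le0.01$, all $c_i$ equal $\alpha/10$, and $n$ is large enough, then $\Pr[u_n>c_n]\ge\frac12\alpha\log\mu$.*

Part (a) confirms the intuition of [2] on average, up to a constant factor. Part (b) shows that the averaging is needed. Position $n$ is always the rightmost element of its bin, yet its error probability can exceed $\alpha$ by a factor of order $\log\log(1/\alpha)$.

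## 6 Discussion and Conclusion

Isobins+CP takes two liberties: it selects its windows with the labels, and it shares one bound across a window. On average, the first costs a constant factor. The second turns $\alpha$ into $1/\log(1/\alpha)$ in the worst case. The depth bound restores the pointwise guarantee of HTLB while letting the data choose the window.

Our results are theoretical, and we have not compared the methods experimentally. The constant that our proof gives in Theorem 4(a) is large, and we do not know whether it can be replaced by 1. The extremal maps in Theorem 3 reach probability 1, so the worst case may be milder for maps that stay away from 1.

---

# Supplementary Material

## A ALGORITHM

**Algorithm 1.** Calculating the depth bound map.

**Require:** labels $\mathbf y$ sorted by score, and a confidence level $q$.

1. Set $\lambda=-\log(1-q)$ and compute the isotonic bins, merging neighbours with equal means.
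2. For each bin $[a,b]$ with mean $v$, and each $k\in[a,b]$, set $j=k-a+1$.
   - If $jv\le1$, set $\underline c_k=0$.
   - Otherwise, let $\underline c_k$ be the unique $p\in(0,v)$ with $jD(v,p)-\log(v/p)=\lambda$.
3. Return $\underline{\mathbf c}$, or its running maximum for the monotonic version.

## B THEOREMS & PROOFS

### B.1 Preliminaries

The violation probabilities are lower semicontinuous in $\mathbf c$, and the quantity in Proposition 1 is continuous. When proving upper bounds we may therefore assume $0<c_i<1$.

**Bins.** By the convex minorant description of isotonic regression, an interval $[a,b]$ with mean $v$ is a bin exactly when
$$\bar y_{a:i}\ge v\ \ (a\le i\le b),\qquad \bar y_{i:a-1}<v\ \ (i<a),\qquad \bar y_{b+1:i}>v\ \ (i>b).\tag{2}$$
A bin ends at $b<n$ exactly when $\max_{i\le b}\bar y_{i:b}<\min_{i>b}\bar y_{b+1:i}$.

**Divergences.** We use the standard bounds $2(v-p)^2\le D(v,p)\le(v-p)^2/(p(1-p))$. For $p\le v$ we also have
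$$D(v,p)=\int_p^v\frac{v-x}{x(1-x)}\,dx\ge\frac{(v-p)^2}{2v(1-p)},\qquad v\log\frac vp-v+p\le D(v,p)\le v\log\frac vp.\tag{3}$$

Let $\theta(p)=\arcsin\sqrt p$ and $\Delta=\theta(v)-\theta(p)$. The Hellinger affinity of the two Bernoulli laws is $\cos\Delta$, so $D(v,p)\ge-2\log\cos\Delta\ge\Delta^2$.

**Binomial tails.** Call a pair $(\ell,s)$ **$p$-significant** if $T(\ell,s,p)<\alpha$. This means that its Clopper–Pearson bound exceeds $p$. For $1\le s<\ell$ and $v=s/\ell$, the theorem in [5] gives
$$T(\ell,s,p)\ge1-\Phi\Big(\operatorname{sgn}(v-p)\sqrt{2\ell D(v,p)}\Big).\tag{4}$$
This also holds for $s=\ell$, where $T=e^{-\ell D(1,p)}$. Hence, for $\alpha<1/2$, every $p$-significant pair satisfies
$$v>p,\qquad \ell D(v,p)\ge\mu,\qquad p/v\le e^{-\mu/s}.\tag{5}$$
The last inequality follows from the second and (3).

### B.2 The Chernoff bound for the selected bin

*Proof of Theorem 1.* For $a\le k$, let $\nu_a=\min_{b\ge k}\bar y_{a:b}$. Put $V_i=p$ for $k<i\le n+1$, and $V_i=\max(V_{i+1},\nu_i)$ for $i\le k$. Then $V_i$ depends only on $y_i,\dots,y_n$. With $f_v(y)=v^y(1-v)^{1-y}$, the process
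$$M_a=\prod_{i=a}^n\frac{f_{\max(V_{i+1},c_i)}(y_i)}{f_{c_i}(y_i)},\qquad a=n+1,n,\dots,1,$$
is a nonnegative martingale starting at 1.

Call $a\le k$ a *record* if $\nu_a\ge V_{a+1}$. We claim that at every record
$$\log M_a\ge H_a:=\sum_{i=a}^kD_+(V_a,c_i)+\sum_{i>k}D_+(p,c_i)-\log\frac{V_a}p.\tag{6}$$
If $\hat c_k\ge p$, then by (2) the position $a_k$ is a record and $V_{a_k}=\hat c_k$. So (6) and Ville's maximal inequality prove the theorem.

We prove (6) by induction from right to left. Let $a$ be a record and let $a'$ be the nearest record to its right. If there is none, take $a'=n+1$ and $H_{n+1}=0$. Write $v=V_{a+1}$, $w=V_a=\nu_a$ and $j=k-a+1$. Then $V_{i+1}=v$ for $a\le i<a'$, and in both cases
$$H_a-H_{a'}=\sum_{i=a}^{a'-1}D_+(v,c_i)+\sum_{i=a}^k\big[D_+(w,c_i)-D_+(v,c_i)\big]-\log\frac wv.\tag{7}$$

We first show that
$$\sum_{i=a}^b(y_i-v)\ge j(w-v)\qquad\text{for all }b\ge a.\tag{8}$$
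For $b\ge k$ this follows from $\nu_a=w\ge v$. For $b<k$ we have $\nu_{b+1}\le v$, so some $b'\ge k$ satisfies $\sum_{i=b+1}^{b'}(y_i-v)\le0$. Subtracting this sum from (8) at $b'$ gives (8) at $b$.

If $v=1$, then $w=1$ and all labels from $a$ onwards are ones. In this case $\log(M_a/M_{a'})$ equals (7).

Now let $v<1$. Put $\eta_i=(\operatorname{logit}v-\operatorname{logit}c_i)_+$, which is nonincreasing in $i$. Summation by parts and (8) give
$$\log\frac{M_a}{M_{a'}}-\sum_{i=a}^{a'-1}D_+(v,c_i)=\sum_{i=a}^{a'-1}\eta_i(y_i-v)\ge\eta_a\,j(w-v)\ge\sum_{i=a}^k\eta_i(w-v).\tag{9}$$
For $x\ge v$, the derivative of $D_+(x,c_i)$ in $x$ is at most $\eta_i+\operatorname{logit}x-\operatorname{logit}v$. Integrating over $[v,w]$ gives
$$D_+(w,c_i)-D_+(v,c_i)\le\eta_i(w-v)+D(w,v).\tag{10}$$
Finally, (8) at $b=a$ gives $j(w-v)\le1-v$. Since $(w-x)/(1-x)$ is nonincreasing in $x$, the integral in (3) yields
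$$jD(w,v)\le\frac{j(w-v)}{1-v}\log\frac wv\le\log\frac wv.\tag{11}$$
Combining (7) with (9), (10) and (11) gives $\log(M_a/M_{a'})\ge H_a-H_{a'}$. This completes the induction. ∎

### B.3 Guarantees for the depth bound

*Proof of Theorem 2.* We have $pG_k'(p)=1-j_k(\hat c_k-p)/(1-p)$, which is nondecreasing in $p$. Also $G_k(\hat c_k)=0$. Consequently,
$$G_k(p)>0\ \text{ implies that }G_k\text{ is decreasing on }(0,p].\tag{12}$$

(a) Theorem 1 with $p=c_k$ gives
$$\Pr[\hat c_k\ge c_k,\ G_k(c_k)\ge t]\le e^{-t}.\tag{13}$$
By (12), the event $\underline c_k>c_k$ implies the event in (13) with $t=\lambda$. This proves the upper bound.

For sharpness, let all $c_i$ equal a number just below $\alpha^{1/(n-1)}$. The all-ones sample then violates the bound at $k=n$. Its probability can be made arbitrarily close to $\alpha^{n/(n-1)}$, which tends to $\alpha$.

(b) We may assume $\lambda>1$, since otherwise the claim is trivial. The depth bound is nondecreasing inside each bin. So if $\underline c_k^{\max}>c_k$, then either $\underline c_k>c_k$, or $\underline c_b>c_k$ for some bin end $b<k$. For a bin end $b$, put $N_b=\#\{k>b:c_k<\underline c_b\}$. By (a), it suffices to show that $\mathbb E\sum_bN_b\le e\alpha n$.

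Define
$$X_i=\sum_{h>i}D_+(\hat c_i,c_h),\qquad E_i=\{\hat c_i>c_i,\ G_i(c_i)\ge\lambda-1\}.$$
Suppose that $N_b\ge1$, and let $\kappa=D(\hat c_b,\underline c_b)$. Since $G_b(\underline c_b)=\lambda$, we have $\ell_b\kappa>1$. The positions $i$ with $0\le b-i\le1/\kappa$ therefore lie in the bin, and there are more than $1/\kappa$ of them.

Each of these positions has $c_i<\underline c_b$ and $G_i(\underline c_b)=\lambda-(b-i)\kappa\ge\lambda-1$. Thus $E_i$ holds by (12). Each also has $X_i\ge N_b\kappa$. It follows that
$$\sum_bN_b\le\sum_{i=1}^nX_i\mathbb 1_{E_i}.$$

Fix $i$ and $x>0$. Let $p\le1$ be the smallest number with $\sum_{h>i}D_+(p,c_h)\ge x$. If there is none, then $X_i<x$ always. Otherwise $p>c_i$, and $X_i\ge x$ implies $\hat c_i\ge p$. Since $\log(\hat c_i/p)\le\log(\hat c_i/c_i)$, Theorem 1 gives
$$\Pr[E_i,\ X_i\ge x]\le e^{-(\lambda-1+x)}.$$
Integrating over $x$ gives $\mathbb E[X_i\mathbb 1_{E_i}]\le e\alpha$, as required. ∎

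*Proof of Proposition 1.* Write $v=\hat c_k$ and $j=j_k$. We first show that
$$v-\underline c_k\le3\sqrt{(\lambda+1)/j}.\tag{14}$$
This is clear if $jv\le1$. Otherwise let $v^-=(jv-1)/(j-1)$. Then
$$G_k(p)=(j-1)\big[D(v^-,p)-D(v^-,v)\big],\qquad (j-1)D(v^-,v)\le\frac{1-v}{(j-1)v}\le1.$$
Hence $\underline c_k\ge v^--\sqrt{(\lambda+1)/(2(j-1))}$. Together with $v-v^-\le1/(j-1)$, this gives (14). Summed over a bin of length $\ell$, the right side of (14) is at most $6\sqrt{(\lambda+1)\ell}$.

Partition the positions into intervals, called *pieces*, such that $\theta(c_i)$ varies by at most $m^{-1/2}$ on a piece of length $m$. The level sets of $\mathbf c$ give $K$ pieces. Cutting every $\lfloor n^{2/3}\rfloor$ positions, and whenever $\theta(c_i)$ passes a multiple of $n^{-1/3}$, gives $O(n^{1/3})$ pieces. By Cauchy–Schwarz, it suffices to charge $C\sqrt{(\lambda+1)m}$ to each piece of length $m$.

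*The isotonic error.* Consider a piece starting at $a$. For $k$ in this piece, $\hat c_k\ge\min_{b\ge k}\bar y_{a:b}$. The labels from $a$ onwards dominate i.i.d. $Bernoulli(c_a)$ labels, whose running means form a reverse martingale. Doob's $L^2$ inequality gives
$$\mathbb E(c_k-\hat c_k)_+\le m^{-1/2}+(k-a+1)^{-1/2}.$$
The sum over the piece is at most $3\sqrt m$.

*The bin lengths.* Every bin of the full fit is a union of bins of the separate fits to the pieces. The square root is subadditive, so it remains to show that $\mathbb EW\le C\sqrt m$, where $W$ is the sum of $\sqrt\ell$ over the bins of one piece.

First let the labels of the piece be i.i.d. Adding sufficiently small continuous i.i.d. noise can only split bins. For continuous i.i.d. observations, the multiset of bin lengths is distributed as the cycle lengths of a uniform random permutation [1, 16]. Therefore
$$\mathbb EW^2\le m+\sum_{\ell+\ell'\le m}(\ell\ell')^{-1/2}\le5m.$$

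In general, let $p$ be the point closest to $1/2$ in the interval spanned by the $c_i$ of the piece. Then $|c_i-p|\le2\sqrt{p(1-p)/m}$. The likelihood ratio with respect to i.i.d. $Bernoulli(p)$ labels has second moment at most $(1+4/m)^m\le e^4$. Cauchy–Schwarz gives $\mathbb EW\le e^2\sqrt{5m}$.

The claim for the monotonic version follows from $\underline c_k^{\max}\ge\underline c_k$. ∎

### B.4 The violation rate over whole bins

*Proof of Theorem 3.* The lower bound is (1) with $x=\lambda^{-1/2}$.

For the upper bound, fix $\varepsilon\in(0,1/4)$. All error terms below are uniform in $n$, $k$ and $\mathbf c$. Call a bin *small* if it contains at most $\sqrt\mu$ ones, and *large* otherwise.

*Small bins.* Suppose that a small bin starts at $a$ and contains a violation. Then it is $c_a$-significant, and $y_a=1$ by (2). By (5), its length $\ell$ and number of ones $s$ satisfy
$$\ell c_a\le se^{-\mu/s}\le\sqrt\mu\,e^{-\sqrt\mu}.$$
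The total length of such bins is therefore at most $\sqrt\mu\,e^{-\sqrt\mu}\sum_ay_a/c_a$. Its expectation is $n\cdot o(1/\mu)$.

*Large bins.* Let $\phi_k$ be the fraction of violated positions in the bin of $k$. Call $k$ *central* if its bin is large and both $j_k$ and $b_k-k+1$ are at least $\varepsilon\ell_k$. At least a fraction $1-2\varepsilon$ of each large bin is central. The number of violations in large bins is thus at most
$$\frac1{1-2\varepsilon}\sum_k\phi_k\,\mathbb 1\{k\text{ is central}\}.\tag{15}$$

Fix $k$ and put $x=\log(\hat c_k/c_k)$. We claim that
$$\Pr[k\text{ is central},\ |x|>\varepsilon]=o(1/\mu).\tag{16}$$

Suppose first that $k$ is central and $x>\varepsilon$. By convexity, $x-1+e^{-x}\ge\gamma x$ for some $\gamma=\gamma(\varepsilon)>0$. Then (3) gives $G_k(c_k)\ge(\varepsilon\gamma\sqrt\mu-1)x$. By (13), this case has probability exponentially small in $\sqrt\mu$.

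Suppose next that $k$ is central and $x<-\varepsilon$. Since $c_i\ge c_k$ for $i\ge k$, the process
$$\exp\Big(\sum_{i=k}^b\big[(1-e^{-\varepsilon})c_k-\varepsilon y_i\big]\Big),\qquad b\ge k-1,$$
is a supermartingale starting at 1. By (2), $\bar y_{k:b_k}\le\hat c_k<e^{-\varepsilon}c_k$. Also $(b_k-k+1)c_k\ge\varepsilon\ell_k\hat c_k>\varepsilon\sqrt\mu$. At $b=b_k$, the logarithm of the process is therefore at least
$$\varepsilon\sqrt\mu\,(1-e^{-\varepsilon}-\varepsilon e^{-\varepsilon}),$$
and the factor in parentheses is positive. Ville's inequality completes the proof of (16).

Finally, let $A$ be the event that $k$ is central and $|x|\le\varepsilon$. The violated positions form an initial segment of the bin. By (5), each of them has $D_+(\hat c_k,c_i)\ge\mu/\ell_k$. So on $A$,
$$\sum_{i=a_k}^kD_+(\hat c_k,c_i)\ge\mu\min(\phi_k,\varepsilon).$$
Theorem 1 with $p=e^{-\varepsilon}c_k$ gives
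$$\Pr[A,\ \phi_k\ge z]\le e^{2\varepsilon-\mu\min(z,\varepsilon)}.$$
Integrating over $z\in[0,1]$ gives $\mathbb E[\phi_k\mathbb 1_A]\le e^{2\varepsilon}(1/\mu+e^{-\varepsilon\mu})$.

Together with (15), (16) and the bound for small bins, this shows that
$$\limsup_{\alpha\to0}\ \mu\sup_{n,\mathbf c}\mathrm{Viol}(\mathbf u)\le\frac{e^{2\varepsilon}}{1-2\varepsilon}.$$
Let $\varepsilon\to0$ and use $\mu/\lambda\to1$. ∎

### B.5 The rightmost element

For the upper bound in Theorem 4(a) we may assume $\alpha\le0.01$, and we do so in the three lemmas below. Then $\mu>1$ and $\lambda+1\le C\mu$.

**Lemma 1.** *Let $(\ell,s)$ be $p$-significant and let $v=s/\ell$.*

*(i) We have $v-p\ge\sqrt{\mu p(1-p)/\ell}$ and $\theta(v)-\theta(p)\ge0.4/\sqrt\ell$.*

*(ii) If $\ell'\ge\ell$ and $s'/\ell'\ge v$, then $(\ell',s')$ is $p$-significant.*

*Proof.* (i) The first claim follows from (5) and the quadratic upper bound on $D$.

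By (4), $T(\ell,s,v)\ge1/2$; for $v=1$ this is trivial. The laws of $\ell$ i.i.d. labels with parameters $v$ and $p$ are therefore at total variation distance at least $0.49$. With $\Delta=\theta(v)-\theta(p)$, this distance is at most $\sqrt{1-\cos^{2\ell}\Delta}\le\sqrt\ell\,\Delta$.

(ii) Extend $T$ to real arguments as the $Beta(s,\ell-s+1)$ distribution function at $p$. It is decreasing in $s$, so it suffices to increase $\ell$ with $v$ fixed. With $g(x)=\Gamma(x+1)e^xx^{-x}$ and $g(0)=1$,
$$T(\ell,v\ell,p)=\frac{v\,g(\ell)}{g(v\ell)\,g((1-v)\ell)}\int_0^p\ell\,e^{-\ell D(v,x)}\frac{dx}x.$$
Since $(\log g)''(x)=\sum_{i\ge1}(x+i)^{-2}-1/x<0$, the function $(\log g)'$ is decreasing. The prefactor is therefore nonincreasing in $\ell$. The integrand is also nonincreasing, because $\ell D(v,x)\ge\mu>1$ for $x\le p$. ∎

For a binary sequence $x_1,x_2,\dots$ with partial sums $S_\ell$, call $\ell$ a **peak** if $S_\ell/\ell\ge S_i/i$ for all $i\le\ell$. If labels are read leftwards from the end of a bin, then by (2) the length of the bin is a peak. Let $Q$ denote the law of an infinite i.i.d. $Bernoulli(p)$ sequence.

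**Lemma 2.** *(i) For $0<s<\ell$, we have $1/\ell\le Q[\ell\text{ is a peak}\mid S_\ell=s]\le2/\ell$.*

*(ii) For $p<v<1$, we have $1-p/v\le Q[S_i<iv\text{ for all }i\ge1]\le3(1-p/v)$.*

*The lower bounds also hold for $s=\ell$ and for $v=1$.*

*Proof.* (i) After reversing the order, we count words whose prefixes all have mean at least $s/\ell$. Every word has a cyclic rotation with this property, which gives the lower bound.

Prepending a one to such a word makes the mean of every proper prefix strictly larger than the overall mean. Appending a zero has the same effect. At most one of the $\ell+1$ rotations of a word has this strict property. The count is therefore at most
$$\frac1{\ell+1}\min\Big\{\binom{\ell+1}{s+1},\binom{\ell+1}s\Big\}=\frac{\binom\ell s}{\max(s+1,\ell-s+1)}\le\frac2\ell\binom\ell s.$$

(ii) The lower bound is Doob's maximal inequality for the reverse martingale $S_i/i$.

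For the upper bound, let $\gamma>0$ solve $\mathbb E_Qe^{\gamma(x_1-v)}=1$, and put $\delta=1-e^{-\gamma}$. The event requires $x_1=0$. Given this, the martingale $e^{\gamma(S_i-iv+v)}$, $i\ge1$, starts at 1 and tends to 0. It is at most $e^\gamma$ up to and including the first time that $S_i\ge iv$. By optional stopping, this time is finite with probability at least $e^{-\gamma}$. Our event thus has probability at most $(1-p)\delta$.

The equation for $\gamma$ and the binomial series give
$$1-(1-p)\delta=(1-\delta)^{1-v}\le1-(1-v)\delta-\tfrac12v(1-v)\delta^2.$$
Hence $(1-v)\delta\le2(v-p)/v$, and so $(1-p)\delta\le(1-v)\delta+(v-p)\le3(1-p/v)$. ∎

The next lemma transfers these estimates to a monotonic map.

**Lemma 3.** *Let $k<b$ and $r=b-k$. Let $A_b$ be the event that the last bin of the isotonic fit to $y_1,\dots,y_b$ has length in $[2r,4r]$, has mean below 1, and is $c_b$-significant. Then*
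$$\Pr[A_b]\le C\alpha\min(1,\xi_b)\,e^{-r(\theta(c_b)-\theta(c_k))^2},\qquad\text{where }\ \xi_b=\sqrt{\frac{\mu(1-c_b)}{rc_b}}.$$

*Proof.* Put $p=c_b$, $x_i=y_{b+1-i}$ and $c_i'=c_{b+1-i}$. Call a peak $\ell$ *bad* if $\ell\ge2r$, $S_\ell<\ell$, and $(\ell,S_\ell)$ is $p$-significant. Let $\sigma$ be the first bad peak. The event $A_b$ implies $\sigma\le\min(4r,b)$.

Consider a word of length $\ell\le b$ and mean $v$ on which $\sigma=\ell$. The logarithm of its true probability divided by its $Q$-probability is
$$-\sum_{i\le\ell}\big[D(v,c_i')-D(v,p)\big]-\sum_{i\le\ell}(\operatorname{logit}p-\operatorname{logit}c_i')(x_i-v).$$
The second sum is nonnegative by summation by parts. Indeed, its weights are nonnegative and nondecreasing, and all suffix sums of $x_i-v$ are nonnegative at a peak.

Since $c_i'\le p<v$, each term of the first sum is at least $D(p,c_i')\ge(\theta(p)-\theta(c_i'))^2$. At least $r$ of these terms have $c_i'\le c_k$. Summing over the words gives
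$$\Pr[A_b]\le e^{-r(\theta(c_b)-\theta(c_k))^2}\,Q[\sigma\le4r].$$

We bound the last factor in two ways. For a fixed $\ell$, significance has $Q$-probability at most $\alpha$. By Lemma 2(i),
$$Q[\sigma\le4r]\le\sum_{\ell=2r}^{4r}\frac{2\alpha}\ell\le3\alpha.$$

For the second bound, suppose that $\sigma<\infty$. By the law of large numbers, there is almost surely a last peak $\ell$. It is bad, by Lemma 1(ii) and because $x_1=0$. All running means of the labels after it are below $v=S_\ell/\ell$. Given $x_1,\dots,x_\ell$, Lemma 2(ii) and (3) bound the probability of this last property by
$$3\Big(1-\frac pv\Big)\le3\sqrt{\frac{2(1-p)Z_\ell}{p\ell}},\qquad\text{where }Z_\ell=\ell D_+(S_\ell/\ell,p).$$

By the ordinary Chernoff bound, $Q[\text{significant},\ Z_\ell>t]\le\min(\alpha,e^{-t})$. Integration and Cauchy–Schwarz give $\mathbb E_Q[\sqrt{Z_\ell};\ \text{significant}]\le\alpha\sqrt{\lambda+1}$. Using Lemma 2(i) again,
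$$Q[\sigma<\infty]\le\sum_{\ell\ge2r}\frac{6\alpha}\ell\sqrt{\frac{2(1-p)(\lambda+1)}{p\ell}}\le C\alpha\,\xi_b.\qquad∎$$

*Proof of Theorem 4(a).* For the lower bound, let all $c_i$ equal a number just below $\alpha^{1/n}$ and consider the all-ones sample.

For the upper bound, we must show that the bins $[a,b]$ that are $c_b$-significant have expected total length at most $C\alpha n$.

A bin with mean 1 ends at $n$. It is significant only if the final run of ones has a length $\ell$ with $c_n^\ell<\alpha$. This has probability below $\alpha$, so such a bin contributes at most $\alpha n$.

Every other significant bin has length $\ell\ge2$, and there are at least $\ell/8$ integers $r$ with $2r\le\ell\le4r$. For $k<b$ and $r=b-k$, let $F_{k,b}$ be the event that $A_b$ holds and a bin of the full fit ends at $b$. The total length of these bins is at most $8\sum_{k<b}\mathbb 1_{F_{k,b}}$. It therefore suffices to prove, for each fixed $k$, that
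$$\sum_{b>k}\Pr[F_{k,b}]\le C\alpha.\tag{17}$$

For integers $h\ge0$, let $I_h$ consist of those $b>k$ for which
$$h\le10\sqrt r\,\big(\theta(c_b)-\theta(c_k)\big)<h+1.$$
For $b\in I_h$, define $p_b\le c_b$ by $\theta(p_b)=\theta(c_k)+h/(10\sqrt r)$. Let $w_b$ be the smallest mean of a $p_b$-significant pair of length at most $4r$. If there is no such pair, then $F_{k,b}$ is empty and we discard $b$. As $b$ increases within $I_h$, the value $p_b$ does not increase and $r$ grows. Hence $w_b$ is nonincreasing on $I_h$.

By Lemma 1(i), $\theta(w_b)-\theta(p_b)\ge0.2/\sqrt r$. So $\theta(c_b)$ lies in the lower half of $[\theta(p_b),\theta(w_b)]$. The derivative $dp/d\theta=\sin2\theta$ is concave and nonnegative, so the upper half of this interval carries at least a quarter of its integral. Thus $w_b-c_b\ge(w_b-p_b)/4$. Lemma 1(i) and $p_b\le c_b$ also give $w_b\ge p_b(1+\xi_b/2)$. Together,
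$$1-\frac{c_b}{w_b}\ge\frac14\cdot\frac{\xi_b}{2+\xi_b}\ge\frac{\min(1,\xi_b)}{12}.\tag{18}$$

Now define the events
$$L_b=\{\bar y_{i:b}\le w_b\text{ for all }i\le b\},\qquad R_b=\{\bar y_{b+1:i}>w_b\text{ for all }i>b\}.$$
By (2) and the definition of $w_b$, we have $F_{k,b}\subseteq A_b\cap R_b$. The event $R_b$ is independent of both $A_b$ and $L_b$. The labels up to $b$ are dominated by i.i.d. $Bernoulli(c_b)$ labels, so Lemma 2(ii) gives $\Pr[L_b]\ge1-c_b/w_b$. By Lemma 3 and (18),
$$\Pr[F_{k,b}]\le\Pr[A_b]\Pr[R_b]\le C\alpha\,e^{-h^2/100}\,\Pr[L_b\cap R_b].$$

The events $L_b\cap R_b$ with $b\in I_h$ are disjoint. Indeed, for $b<b'$ the event $R_b$ gives $\bar y_{b+1:b'}>w_b\ge w_{b'}$, which contradicts $L_{b'}$. The sum over $I_h$ is therefore at most $C\alpha e^{-h^2/100}$. Summing over $h$ proves (17). ∎

*Proof of Theorem 4(b).* Let $p=\alpha/10$ and read the labels leftwards from $n$. Fix an integer $1\le s\le\mu$. The pairs $(\ell,s)$ are $p$-significant for $\ell$ in a finite range $s\le\ell\le\ell_s^*$. Adding one trial raises $T$ by at most $p$, so $T(\ell_s^*,s,p)\ge\alpha-p$. Take $n\ge\max_s\ell_s^*$.

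For these pairs, (5) gives $p\ell/s\le1/e$. By (2) and the lower bounds in Lemma 2, the last bin has length $\ell$ and contains $s$ ones with probability at least
$$\frac{1-e^{-1}}\ell\binom\ell sp^s(1-p)^{\ell-s}=\frac{1-e^{-1}}s\,Q[\text{the }s\text{th one occurs at }\ell].$$
These events are disjoint, and each implies $u_n>c_n$. Summing over $\ell$ and $s$ gives
$$\Pr[u_n>c_n]\ge(1-e^{-1})(\alpha-p)\sum_{s\le\mu}\frac1s\ge\frac\alpha2\log\mu.\qquad∎$$
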